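# DIRECT AND INVERSE THEOREMS FOR FAST RATES OF CLASSIFICATION FROM STATIONARY DATA

Claude

*Autonomous unpublished manuscript*

Under a margin assumption with parameter $\kappa$ and an entropy bound with exponent $\rho<1$, classifiers built from independent data attain the rate $n^{-\kappa/(2\kappa+\rho-1)}$. This rate is known to be optimal for special classes of sets. We drop independence, put no mixing condition in its place, and bound the minimax risk from both sides for an arbitrary class and an arbitrary margin. It follows that, for $1<\kappa<\infty$, the above rate is attainable *if and only if* the class can be approximated to within $O(V^{-1/\rho})$ by families of brackets of Littlestone dimension $V$. Under bounded noise we find the minimax risk of every nondegenerate class up to a constant factor. It is the integral, over noise levels, of an additive bias–variance trade-off. Aggregation yields the fast rates without knowledge of the class or the margin.

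*Key words and phrases.* Classification, margin, minimax risk, dependent data, approximation of sets, chaining, aggregation.

**1. Introduction.** Let $(X_t,Y_t)$, $t\ge1$, be a stationary sequence with $X_t\in\mathbf R^d$ and $Y_t\in\{0,1\}$, and let $\mu$ be the law of $X_t$. We suppose that, for some Borel function $\eta$,

$$P(Y_t=1\mid X_1,\dots,X_t,Y_1,\dots,Y_{t-1})=\eta(X_t). \tag{1}$$

Nothing else is assumed about the dependence. Condition (1) holds for i.i.d. pairs and for any stationary design with conditionally independent labels. It also holds when one predicts the sign of a stationary Markov process of order $d$ from its last $d$ values.

Write $w=|2\eta-1|$, and let $G^*=\{\eta\ge1/2\}$ be the Bayes set. A classifier is a set $\hat G_n$ built from the first $n$ pairs. Its probability of misclassifying $Y_{n+1}$ exceeds that of $G^*$ by

$$\mathcal E(\hat G_n)=E\big[w(X_{n+1})\,I(X_{n+1}\in\hat G_n\triangle G^*)\big].$$

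For independent data this is the usual expected excess risk.

Mammen and Tsybakov (1999) and Tsybakov (2004) obtained the rate $n^{-\kappa/(2\kappa+\rho-1)}$ for independent data. Here $\kappa$ describes how often $w$ is small, and $\rho<1$ is the exponent of the bracketing entropy of a class containing $G^*$. They proved the rate optimal for boundary fragments. Adaptation was taken further by Koltchinskii (2006) and Lecué (2007), and Han (2021) treated $\rho>1$ with $\kappa=1$. For VC classes see Massart and Nédélec (2006) and Hanneke, Wang and Xu (2026). Work on dependent data usually assumes mixing, as in Deb and Mukherjee (2024), or restricts the *conditional* law of $X_t$ given the past, as in Haghtalab, Roughgarden and Shetty (2024) and Blanchard, Shetty and Rakhlin (2026).

The entropy conditions in this literature are sufficient conditions. They do not tell us which classes admit a given rate. In the discussion of his paper, Tsybakov (2004) names two missing ingredients: an additive decomposition of the risk into bias and variance, and an approximation theory for sets.

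We supply both in model (1). First, we introduce widths of a class of sets and prove a direct and an inverse theorem for them (Theorem 1 and Corollary 1). Second, under bounded noise we give a formula for the minimax risk that needs no regularity of the entropy (Theorem 2). Third, we show that adaptation to the class and the margin costs nothing in rate (Theorem 3). The upper bounds apply in particular to independent data. The lower bounds use dependent sequences.

**2. Results for a known class.** Put $d_\triangle(G,G')=\mu(G\triangle G')$. Let $\mathcal H(\delta)$ be the logarithm of the smallest cardinality of a $\delta$-net on a class $\mathcal G$ of Borel sets. Except in the corollaries, $c$ and $C$ denote positive absolute constants.

A *margin function* is a nondecreasing $\varphi:(0,\infty)\to[0,1]$ with $\varphi(1/2)=1$.

(A1) Margin. $\mu(w\le s)\le\varphi(s)$ for all $s>0$.

The main example is the condition of Mammen and Tsybakov,

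$$\varphi(s)=\min\{1,(s/s_*)^\alpha\},\qquad \kappa=(1+\alpha)/\alpha, \tag{2}$$

where $\alpha>0$ and $0<s_*\le1/2$. Bounded noise, $w\ge h$, corresponds to $\varphi_h(s)=I(s\ge h)$. The choice $\varphi\equiv1$ imposes nothing.

(A2) Class. The measure $\mu$ has no atoms, $\mathcal H(\delta)<\infty$ for all $\delta>0$, and

$$\Delta=\sup_{G,G'\in\mathcal G}d_\triangle(G,G')\big(1-d_\triangle(G,G')\big)>0.$$

The last condition holds once $\mathcal G$ contains three essentially different sets. We assume (A2) throughout.

DEFINITION 1. The model $\mathcal P(\mathcal G,\varphi)$ consists of all stationary sequences with marginal $\mu$ that satisfy (1), (A1) and $G^*\in\mathcal G$. Its minimax risk is

$$\mathcal R_n(\mathcal G,\varphi)=\inf_{\hat G_n}\ \sup_{\mathcal P(\mathcal G,\varphi)}\mathcal E(\hat G_n).$$

A *predictor* is a Borel map that takes a finite sequence of labelled points and a new point, and returns a label. Suppose points are presented one at a time, and the label $I(x\in G)$ is disclosed after each prediction. The predictor *learns $G$ off $B$ with $V$ mistakes* if it errs at most $V$ times on every sequence of points outside $B$.

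DEFINITION 2. The *width* $\omega_V=\omega_V(\mathcal G)$ is the infimum of those $\delta$ for which a single predictor learns each $G\in\mathcal G$ with $V$ mistakes off some Borel set $B_G$ with $\mu(B_G)\le\delta$.

The pair $(G\setminus B_G,\,G\cup B_G)$ is a bracket containing $G$. The best mistake bound for a family of brackets is its Littlestone dimension, the sequential analogue of the VC dimension [Littlestone (1988), Alon, Hanneke, Holzman and Moran (2021)]. So $\omega_V$ plays the part of a Kolmogorov width. It agrees with entropy up to a logarithm.

PROPOSITION 1. *Let $V\ge1$ and $0<\delta\le1$. If $\mathcal H(\delta)\le V\log2$, then $\omega_V\le\delta$. If $\omega_V<\delta$, then $\mathcal H(24\delta)\le12V\log(e/\delta)$.*

PROOF. For the first claim, predict by majority vote among the members of a minimal $\delta$-net that have not yet erred. Take $B_G=G\triangle G'$, where $G'$ is the member nearest to $G$. Each mistake removes at least half of the voters, and $G'$ is never removed.

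For the second claim, fix a predictor with $\mu(B_G)\le\delta$ for all $G$. Given $G$ and a sequence of points, define the *transcript* by writing one letter per point:

- $2$ if the point is in $B_G$, in which case it is withheld from the predictor's history;
- $1$ if the point is outside $B_G$ and the predictor errs;
- $0$ otherwise.

The points and the transcript determine the predictor's history at all times.

Use $m=\lceil V/\delta\rceil$ independent points from $\mu$. The expected number of nonzero letters is at most $V+m\delta\le3V$. Hence the set that the predictor labels $1$ at a uniformly chosen time is at expected distance at most $3\delta$ from $G$. With probability at least $1/2$, that distance is at most $12\delta$ and there are at most $12V$ nonzero letters.

Take a maximal subfamily of $\mathcal G$ with mutual distances exceeding $24\delta$. Some choice of points and time has both properties for at least half of its members, and these members have different transcripts. The number of such transcripts is at most $\delta^{-12V}(1+2\delta)^m\le\delta^{-12V}e^{4V}$. The subfamily is a $24\delta$-net, and the claim follows. $\square$

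Define

$$\delta_n(s)=\min_{V\ge1}\Big\{\omega_V+\frac V{ns^2}\Big\}.$$

THEOREM 1. *For every class $\mathcal G$, margin function $\varphi$ and $n\ge1$,*

$$c\Delta\sup_{0<s\le1/2}s\min\{\varphi(s),\delta_n(s)\}\ \le\ \mathcal R_n(\mathcal G,\varphi)\ \le\ C\int_0^1\delta_n(s)\log\Big(1+\frac{\varphi(s)}{\delta_n(s)}\Big)ds.$$

In the range of parameters where fast rates occur, the two sides have the same order.

COROLLARY 1. *Let $0<\rho<1$ and let $\varphi$ be given by* (2). *Then*

$$\mathcal R_n(\mathcal G,\varphi)=O\big(n^{-\kappa/(2\kappa+\rho-1)}\big)\quad\Longleftrightarrow\quad\omega_V(\mathcal G)=O\big(V^{-1/\rho}\big).$$

*If $\omega_V\asymp V^{-1/\rho}$, then $\mathcal R_n(\mathcal G,\varphi)\asymp n^{-\kappa/(2\kappa+\rho-1)}$.*

Under bounded noise we can close the gap between the supremum and the integral for all classes. Given a sequence $G_1,G_2,\dots$ of Borel sets, put

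$$K_G(s)=\min_{j\ge1}\Big\{d_\triangle(G,G_j)+\frac{\log(ej)}{ns^2}\Big\},\qquad r_n(\mathcal G,h)=\inf_{(G_j)}\ \sup_{G\in\mathcal G}\int_h^1K_G(s)\,ds. \tag{3}$$

THEOREM 2. *For every class $\mathcal G$, $n\ge4$ and $n^{-1/2}\le h\le1/2$,*

$$c\Delta\,r_n(\mathcal G,h)\le\mathcal R_n(\mathcal G,\varphi_h)\le C\,r_n(\mathcal G,h).$$

*For $\varphi\equiv1$ the same bounds hold with $h=n^{-1/2}$. Moreover, for every $\varphi$ and $0<h\le1/2$,*

$$\mathcal R_n(\mathcal G,\varphi)\le C\{h\varphi(h)+r_n(\mathcal G,h)\}. \tag{4}$$

COROLLARY 2. *Let $\mathcal H(\delta)\asymp\delta^{-\rho}$ as $\delta\to0$, let $\varphi$ be given by* (2), *and put $\beta=\kappa/(2\kappa+\rho-1)$. Then $\mathcal R_n=\mathcal R_n(\mathcal G,\varphi)$ satisfies*

$$\begin{aligned}c(n\log n)^{-\beta}\le\mathcal R_n&\le Cn^{-\beta}&&\text{if }\rho<1,\\ cn^{-1/2}\le\mathcal R_n&\le Cn^{-1/2}\log n&&\text{if }\rho=1,\\ \mathcal R_n&\asymp n^{-1/(1+\rho)}&&\text{if }\rho>1.\end{aligned}$$

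These results are proved in Section 5.

REMARKS. (i) The condition on widths in Corollary 1 does not involve $\kappa$. A class that admits the fast rate for one $\kappa\in(1,\infty)$ therefore admits it for all of them.

(ii) For boundary fragments with $\rho<1$, Corollary 2 gives the rate that is optimal for independent data. Arbitrary dependence costs nothing there.

(iii) Widths cannot be replaced by entropy in Corollary 1. Take disjoint regions of measure proportional to $k^{-2}$, and cut the $k$th into equal cells of measure of order $2^{-k(1+1/\rho)}$. Let $\mathcal G$ consist of the unions of at most $2^k$ cells from the $k$th region, $k\ge1$. The predictor that memorizes positive cells gives $\omega_V=O(V^{-1/\rho})$. By the Gilbert–Varshamov bound, however, $\mathcal H(\delta)$ is at least of order $\delta^{-\rho}\log(1/\delta)$.

(iv) The upper bounds persist, with an extra factor $K$, if the law of $X_t$ is unknown and bounded by $K\mu$, with (A1) referring to that law. The proofs are unchanged.

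**3. Aggregation.** Now let the true model be an unknown member of a sequence $\mathcal P(\mathcal G_j,\varphi_j)$, $j\ge1$. No ordering or nesting is required. Let $U_n(\mathcal G,\varphi)$ be the smaller of the integral in Theorem 1 and $\inf_{h\le1/2}\{h\varphi(h)+r_n(\mathcal G,h)\}$.

THEOREM 3. *There is a classifier $G_n^*$ such that, for all $j$,*

$$\sup_{\mathcal P(\mathcal G_j,\varphi_j)}\mathcal E(G_n^*)\le C\,U_n(\mathcal G_j,\varphi_j)+C\inf_{0<h\le1}\Big\{h\varphi_j(h)+\frac{\log\big(ej\log(e/h)\big)}{nh}\Big\}.$$

COROLLARY 3. *Let $\omega_V(\mathcal G_l)=O(V^{-1/\rho_l})$ with $0<\rho_l<1$, for $l=1,2,\dots$. Then one sequence of classifiers attains the rate $n^{-\kappa/(2\kappa+\rho_l-1)}$ on $\mathcal P(\mathcal G_l,\varphi)$ for every $l$ and every $\varphi$ of the form* (2).

To see this, list the models with class $\mathcal G_l$, exponent $a/n$ and $s_*=1/(2b)$, where $l,a,b$ are positive integers, so that $j$ is polynomial in $l,a,b$. For large $n$ the true model is contained in one with $a=\lfloor\alpha n\rfloor$ and fixed $l,b$. The constant in the direct part of Corollary 1 is locally bounded in $\alpha$, and a change of $1/n$ in $\alpha$ alters the rate by a bounded factor. The last term in Theorem 3 is $O\big((\log n/n)^{\kappa/(2\kappa-1)}\big)$, which is negligible.

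**4. Discussion.** Tsybakov (2004) describes the rate of classification as a function of two parameters, complexity and margin. Corollary 2 shows that, in model (1), this is true of the exponent for every class with polynomial entropy. Corollary 1 identifies the complexity that gives the rate itself.

Formula (3) shows the form that a bias–variance decomposition takes. At a fixed level $s$ it is the ordinary additive one, with effective sample size $ns^2$. The risk is the integral of these trade-offs over all the levels that the margin allows. The functional $r_n$ is a truncated relative of the chaining functional $\gamma_2$ of Talagrand (2021).

Empirical risk minimization does not suffice in this model. Let $\mu$ be uniform on $[0,1]^d$, and let all the $X_t$ share their last coordinate, the other coordinates being independent. A smooth boundary can fit every label by tiny oscillations about that height while misclassifying most of the hyperplane.

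Three limitations should be stated. Our lower bounds say nothing about the smaller model of independent data. The optimal rules come from the minimax theorem and are not computationally feasible. For $\rho=1$ and $1<\kappa<\infty$, a logarithmic gap remains.

Several devices below are borrowed. Describing a predictor by its mistake times, and repeating the nodes of a Littlestone tree, come from Ben-David, Pál and Shalev-Shwartz (2009). Subsampling such descriptions is related to the fractional covers of Alon et al. (2021). For chaining with information see Asadi, Abbe and Verdú (2018). Liu (2025) passes from information and distortion to majorizing measures by the minimax theorem, and Zadik (2026) gives a Bayesian proof of the majorizing measure theorem. Han, Jana and Wu (2023) relate next-step and cumulative risks by averaging and by an idle state. The weights in Theorem 3 are those of Gaillard, Stoltz and van Erven (2014). The main new steps are the grouping of observations by posterior margin in Lemma 2 and the experiments of Lemmas 4 and 5, which respect a prescribed marginal.

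**5. Proofs of the theorems.** Put $N=n+1$, $y_t=2Y_t-1$ and $\sigma_G(x)=2I(x\in G)-1$. We write $H$ for Shannon entropy and $\mathsf I$ for mutual information. For a finite $\mathcal G_0\subseteq\mathcal G$, *atoms* are the atoms of positive measure of the algebra generated by $\mathcal G_0$.

An *online rule* $f$ is a sequence $f_t\in[-1,1]$, $t\le N$, where $f_t$ is a function of $X_1,\dots,X_t,Y_1,\dots,Y_{t-1}$. Its risk is

$$S(f)=\frac12\sum_{t=1}^NE\big[w(X_t)\,|f_t-\sigma_{G^*}(X_t)|\big].$$

LEMMA 1. *Every online rule $f$ yields a classifier with $\mathcal E(\hat G_n)\le2S(f)/N$ for all stationary sequences satisfying* (1).

PROOF OF THE UPPER BOUNDS IN THEOREMS 1 AND 2. We show that some online rule satisfies

$$\sup_{\mathcal P(\mathcal G,\varphi)}S(f)\le Cn\,U_n(\mathcal G,\varphi). \tag{5}$$

Let $\mathcal G_0\subseteq\mathcal G$ be a finite $\varepsilon$-net, and let $G\in\mathcal G_0$ be nearest to $G^*$. Flipping the labels on $G\triangle G^*$ replaces $2\eta-1$ by $w\sigma_G$ and changes $S(f)$ by at most $N^2\varepsilon$. Since $\varepsilon$ is arbitrary and $U_n>0$, we may assume that $2\eta-1=w\sigma_G$ with $G\in\mathcal G_0$.

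Consider the rules that see only the labels and the atoms $x_t$ containing the $X_t$. They form a finite-dimensional cube on which $S$ is affine. By the minimax theorem, it suffices to bound the Bayes risk for a finite mixture of sequences. Thus $G$ and $w$ are now random, and $S$ denotes the averaged risk.

Let $\mathcal F_t$ be generated by $x_1,\dots,x_t,y_1,\dots,y_{t-1}$ and by auxiliary random variables independent of everything else. Put $\sigma_t=\sigma_G(X_t)$. Let $f_t$ be the more probable value of $\sigma_t$ given $\mathcal F_t$, with ties resolved as $+1$. Define

$$p_t=P(\sigma_t\ne f_t\mid\mathcal F_t),\qquad a_t=E\big(w(X_t)\mid\mathcal F_t,\sigma_t\ne f_t\big),\qquad b_t=E\big(w(X_t)\mid\mathcal F_t,\sigma_t=f_t\big),$$

with $a_t=0$ if $p_t=0$. The *posterior margin* is $v_t=\max(a_t,b_t)$. None of these quantities depends on the auxiliary variables.

LEMMA 2. *For all $s>0$, $E\,\#\{t:v_t\le s\}\le2N\varphi(2s)$. Further, let $s_i=2^{i-J}$, $0\le i\le J$, and $T_i=\{t:s_0<v_t\le s_i\}$. For $1\le i\le J$, let $M_i$ be any countably valued random variable, and let $g_t^i(m)\in\{-1,1\}$ be $\mathcal F_t$-measurable for each fixed $m$. Put $e_i=E\,\#\{t\in T_i:g^i_t(M_i)\ne\sigma_t\}$. Then*

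$$S(f)\le2Ns_0\varphi(2s_0)+C\sum_{i=1}^J\Big(\frac{H(M_i)}{s_i}+s_ie_i\Big).$$

Use the auxiliary variables to draw $X_t'$ from $\mu(\cdot\mid x_t)$. Given $G$, this point has law $\mu$, and $\sigma_G(X_t')=\sigma_t$. We apply Lemma 2 twice.

*First application.* Choose $s_0\in(h/4,h/2]$ and any sequence $(G_j)$. Let $M_i$ be the index attaining $K_G(s_i)$, and let $g_t^i(j)=\sigma_{G_j}(X_t')$. Comparison with the distribution $1/(j(j+1))$ gives $H(M_i)\le2E\log(eM_i)$. Also $e_i\le NE\,d_\triangle(G,G_{M_i})$. Hence

$$S(f)\le Nh\varphi(h)+Cn\,E\sum_{i=1}^Js_iK_G(s_i).$$

The function $K_G$ is nonincreasing and $K_G(s)\le4K_G(2s)$. Therefore $\int_{h/2}^1K_G\le3\int_h^1K_G$, and the sum is at most $2\int_{h/4}^1K_G\le18\int_h^1K_G$. This gives the bound corresponding to (4).

For $\varphi_h$, apply (4) at $h/2$, where $\varphi_h$ vanishes. For $\varphi\equiv1$, take $h=n^{-1/2}$ and note that $r_n(\mathcal G,h)\ge1/(2nh)=h/2$.

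*Second application.* Fix $i$ and write $s=s_i$. Let $V$ attain $\delta_n(s)$, and take a predictor with $V$ mistakes and $\mu(B_G)\le\omega_V+1/n$. Retain each $t\in T_i$ independently with probability $s^2$, using auxiliary coins. Form the transcript of the retained points $X_t'$ as in Proposition 1, and let $M_i$ list its nonzero letters and their positions. Let $g_t^i(m)$ be the prediction at $X_t'$, coded as $\pm1$, from the history determined by $m$ and the points retained before time $t$.

The expected length of the transcript is at most $4ns^2\varphi(2s)$. Its expected number of nonzero letters is at most

$$V+Ns^2(\omega_V+1/n)\le k:=4ns^2\delta_n(s).$$

The coin at time $t$ is independent of the event $\{t\in T_i,\ g_t^i(M_i)\ne\sigma_t\}$, and every retained error gives a nonzero letter. So $s^2e_i\le k$. By Lemma 7 in the Appendix,

$$\frac{H(M_i)}s+se_i\le Cns\,\delta_n(s)\log\Big(e+\frac{\varphi(2s)}{\delta_n(s)}\Big).$$

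Let $D(x,y)=x\log(1+y/x)$. This function is nondecreasing in both variables and homogeneous of degree one. We have $y\le2D(x,y)$ if $y\le x$, and $x\log(e+y/x)\le2D(x,y)$ if $y>x$. Take for $s_0$ the largest number $2^{-J}$, $J\ge0$, with $\varphi(2s_0)\le\delta_n(s_0)$. Since $\delta_n(s)\ge\delta_n(s_i)/16$ on $[2s_i,4s_i]$,

$$S(f)\le Cn\sum_{i=0}^Js_iD\big(\delta_n(s_i),\varphi(2s_i)\big)\le Cn\int_0^4D\big(\delta_n(s),\varphi(s)\big)\,ds.$$

The integrand is nonincreasing on $[1/2,4]$, so $\int_0^4\le7\int_0^1$. This proves (5), and Lemma 1 gives the upper bounds. $\square$

The lower bounds go through a finite game. Fix a finite $\mathcal G_0\subseteq\mathcal G$. An *experiment* is a finitely supported joint law of a set $G\in\mathcal G_0$ and a word $(x_1,w_1),\dots,(x_T,w_T)$. Here $T\ge0$, the $x_t$ are atoms, and $0<w_t\le1/2$. Given these, the signs $y_t$ are independent with means $w_t\sigma_G(x_t)$. An atom $x_0$ is drawn from $\mu$ independently.

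At time $t\le T$ a player knows $x_0$, $\sigma_G(x_0)$, $x_1,\dots,x_t$ and $y_1,\dots,y_{t-1}$. The player guesses $\sigma_G(x_t)$ and pays $w_t$ if wrong. The *value* of the experiment is the least expected total payment.

LEMMA 3. *Suppose that, for all atoms $x$ and all $s>0$,*

$$E\big(\#\{t\ge1:x_t=x\}\mid G\big)\le n\mu(x), \tag{6}$$

$$E\big(\#\{t\ge1:w_t\le s\}\mid G\big)\le n\varphi(s). \tag{7}$$

*Then the value of the experiment is at most $2n\mathcal R_n(\mathcal G,\varphi)$.*

A *tree of depth $V$* is a complete binary tree with $2^V$ leaves. Its inner nodes carry atoms, and the two edges leaving a node carry the signs $\pm1$. Each leaf carries a set $G\in\mathcal G_0$ such that $\sigma_G$ agrees with the signs along the path to it. To *play* the tree is to choose a uniform leaf, which gives a set $G$ and a path of $V$ distinct atoms.

LEMMA 4. *Let $m>0$ and $\omega_V(\mathcal G_0)>V/m$. Then there is a joint law of $G$ and a path under which, with probability $1/2$, a random tree of depth $V$ is played, the path is otherwise empty, and $P(x\text{ lies on the path}\mid G)\le m\mu(x)$ for all atoms $x$.*

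PROOF OF THE LOWER BOUND IN THEOREM 1. Fix $s\le1/2$ and put $r=\lceil1/(12s^2)\rceil\le s^{-2}$.

First take two equally likely sets of $\mathcal G$, at distance $\theta$, and draw an atom $x$ from $\mu$. With probability $q=\min\{1,n\varphi(s)/r\}$ let the word be $r$ copies of $(x,s)$, and otherwise let it be empty. Then (6) and (7) hold. With probability $\theta(1-\theta)$ the two sets differ at $x$ and agree at $x_0$. In that case every round costs at least $s/4$, by Lemma 8 with $K=1$. Lemma 3 gives

$$\mathcal R_n(\mathcal G,\varphi)\ge c\Delta\,s\min\{\varphi(s),1/(ns^2)\}. \tag{8}$$

Put $\tau=\min\{\varphi(s),\delta_n(s)\}$, $m=ns^2$ and $V=\lfloor m\tau/3\rfloor$. If $V\le3$, then $\tau<12/m$, and (8) suffices.

Let $V\ge4$. We have $\omega_V\ge\delta_n(s)-V/m\ge2\tau/3$. An $\varepsilon$-net $\mathcal G_0\subseteq\mathcal G$ satisfies $\omega_V(\mathcal G_0)\ge\omega_V-\varepsilon$, so Lemma 4 applies if $\varepsilon<\tau/3$. Form the word by repeating each atom of the path $r$ times with margin $s$. Since $rm\le n$ and $rV\le n\varphi(s)$, conditions (6) and (7) hold.

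Suppose a tree is played. At its $k$th node, also tell the player the tree and the previous edge signs. Let $p_k$ be the conditional probability of the less likely next sign, before any label at that node is seen. The $V$ signs are fair coins, and $\sigma_G(x_0)$ reveals at most one bit. The binary entropy of $p$ is at most $p\log4+\log(4/3)$. Therefore

$$(V-1)\log2\le\log4\sum_kEp_k+V\log(4/3),$$

so $\sum_kEp_k\ge(V-2)/4\ge V/8$. By Lemma 8, the $k$th node costs at least $p_krs/2\ge p_k/(24s)$. The value is thus at least $cV/s\ge c'ns\tau$, and Lemma 3 completes the proof. $\square$

The next lemma is the main step towards Theorem 2. It shows that the losses at all noise levels can be forced within one experiment.

LEMMA 5. *Let $n^{-1/2}\le h\le1/2$, and let $s_i=2^ih$, $0\le i\le J$, where $1/4<s_J\le1/2$. For every prior on $\mathcal G_0$ there are random unions of atoms $Z_0,\dots,Z_J$, defined jointly with $G$, such that*

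$$\sum_{i=0}^J\frac{\mathsf I(G;Z_i)+ns_i^2E\,d_\triangle(G,Z_i)}{s_i}\le\Gamma:=C\Big(n\mathcal R_n(\mathcal G,\varphi_h)+\frac1h\Big).$$

PROOF OF THE LOWER BOUND IN THEOREM 2. Let $\mathcal G_0\subseteq\mathcal G$ be a finite $1/n$-net. For a distribution $\pi$ on unions of atoms, put

$$F_i(\pi,G)=-\log\sum_Z\pi(Z)\exp\{-ns_i^2d_\triangle(G,Z)\}.$$

If $\pi$ is the law of $Z_i$, Jensen's inequality gives

$$EF_i(\pi,G)\le\mathsf I(G;Z_i)+ns_i^2E\,d_\triangle(G,Z_i).$$

Since $F_i$ is convex and continuous in $\pi$, Lemma 5 and the minimax theorem provide $\pi_0,\dots,\pi_J$ such that $\sum_iF_i(\pi_i,G)/s_i\le\Gamma$ for every $G\in\mathcal G_0$.

Let $k=k_i(G)=\lceil F_i(\pi_i,G)\rceil+1$. The sum defining $F_i$ is at least $e^{1-k}$. Sets farther than $k/(ns_i^2)$ from $G$ contribute at most $e^{-k}$ to it. So the ball of that radius about $G$ has $\pi_i$-measure at least $e^{-k}$. By the usual packing argument, $\{G\in\mathcal G_0:k_i(G)=k\}$ has a $2k/(ns_i^2)$-net with at most $e^k$ members.

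Give each member of this net the weight $2^{-i-1}(2e)^{-k}$. The weights sum to at most $1$ over all $i$ and $k$. List the sets by decreasing weight, so that the $j$th has weight at most $1/j$. For this list and $G\in\mathcal G_0$,

$$K_G(s_i)\le\frac{4k_i(G)+i+2}{ns_i^2},\qquad\int_h^1K_G(s)\,ds\le3\sum_is_iK_G(s_i)\le\frac Cn\Big(\Gamma+\frac1h\Big).$$

Passing from $\mathcal G_0$ to $\mathcal G$ adds at most $1/n$. Thus

$$r_n(\mathcal G,h)\le C\{\mathcal R_n(\mathcal G,\varphi_h)+1/(nh)\}.$$

By (8) with $s=h$, we have $\Delta/(nh)\le C\mathcal R_n(\mathcal G,\varphi_h)$, and the bound follows. The model with $\varphi\equiv1$ contains all the others, so the bound holds for it too. $\square$

PROOF OF COROLLARY 1. Put $h=n^{-1/(2+\alpha+\alpha\rho)}$. The rate in question is $h^{1+\alpha}$, and $(nh^2)^{-1/(1+\rho)}=h^\alpha$.

If $\omega_V=O(V^{-1/\rho})$, then $\delta_n(hu)\le Ch^\alpha u^{-2/(1+\rho)}$ for $u\ge1$. The integrand in Theorem 1 is at most $\varphi(s)$ and is nondecreasing in $\delta_n(s)$. Therefore

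$$\mathcal R_n\le Ch^{1+\alpha}\Big(1+\int_1^\infty u^{-2/(1+\rho)}\log(eu)\,du\Big),$$

and the integral converges because $\rho<1$.

Conversely, let $\mathcal R_n=O(h^{1+\alpha})$. Apply the lower bound at $s=Ah$, with $A$ a constant so large that $c\Delta s\varphi(s)>\mathcal R_n$ for large $n$. It gives $\delta_n(Ah)\le Ch^\alpha$. Hence $\omega_V\le Ch^\alpha$ for some $V\le Cnh^{2+\alpha}=Ch^{-\alpha\rho}$. As $\omega_V$ is nonincreasing, $\omega_V=O(V^{-1/\rho})$.

Finally, if $\omega_V\ge cV^{-1/\rho}$, then $\delta_n(h)\ge ch^\alpha$, and we take $s=h$. $\square$

PROOF OF COROLLARY 2. Proposition 1 gives $c(V\log(eV))^{-1/\rho}\le\omega_V\le CV^{-1/\rho}$. For $\rho<1$, the upper bound follows from Corollary 1. For the lower bound, note that $\delta_n(s)\ge c(ns^2\log n)^{-1/(1+\rho)}$ when $n^{-1/2}\le s\le1$, and take $s=(n\log n)^{-1/(2+\alpha+\alpha\rho)}$.

Let $\rho\ge1$. Listing minimal nets of radii $2^{-k}$ in order gives $K_G(s)\le C(ns^2)^{-1/(1+\rho)}$ for $s\ge n^{-1/2}$. Then (4) with $h=n^{-1/2}$ gives the upper bounds. If $r_n(\mathcal G,1/2)<\tau/2$, then $\mathcal H(\tau)\le n\tau$, so $r_n(\mathcal G,1/2)\ge cn^{-1/(1+\rho)}$. Since $\varphi\ge\varphi_{1/2}$, Theorem 2 gives the lower bounds. $\square$

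PROOF OF THEOREM 3. Let $f^j$ satisfy (5) for the $j$th model. For $j,k\ge1$ put $\lambda_k=2^{-k-1}$ and $W_1^{jk}=1/(j(j+1)k(k+1))$. Define

$$f_t=\frac{\sum_{j,k}\lambda_kW_t^{jk}f_t^j}{\sum_{j,k}\lambda_kW_t^{jk}},\qquad W_{t+1}^{jk}=W_t^{jk}\big(1+\lambda_ky_t(f_t^j-f_t)\big).$$

The weights stay positive and their sum stays equal to $1$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,

$$\sum_ty_t(f_t^j-f_t)\le\frac{\log(1/W_1^{jk})}{\lambda_k}+\lambda_k\sum_t(f_t^j-f_t)^2.$$

By (1), the left side has expectation $2S(f)-2S(f^j)$. Write $\sigma_t=\sigma_{G^*}(X_t)$. Then $(f_t^j-f_t)^2\le2|f_t^j-\sigma_t|+2|f_t-\sigma_t|$. In the $j$th model, every rule $g$ satisfies

$$hE\sum_t|g_t-\sigma_t|\le2S(g)+2Nh\varphi_j(h).$$

Choosing $\lambda_k\in(h/8,h/4]$, we obtain

$$S(f)\le3S(f^j)+2Nh\varphi_j(h)+8h^{-1}\log(1/W_1^{jk}).$$

Since $k\le\log_2(4/h)$, Lemma 1 gives the theorem. $\square$

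**6. Proofs of the lemmas.**

PROOF OF LEMMA 1. Apply $f_t$ to the last $t-1$ observed pairs and a point $x$. Let $\bar f(x)$ be the average over $t\le N$, and put $\hat G_n=\{\bar f\ge0\}$. An error at $x$ implies $|\bar f(x)-\sigma_{G^*}(x)|\ge1$. The triangle inequality and stationarity give the claim. $\square$

PROOF OF LEMMA 2. If $v_t\le s$, then $P(w(X_t)\le2s\mid\mathcal F_t)\ge1/2$ by Markov's inequality. With (A1), this proves the first claim.

We have $S(f)=E\sum_tp_ta_t$. By the first claim, the times with $v_t\le s_0$ contribute at most $2Ns_0\varphi(2s_0)$. The remaining times contribute at most $Q=E\sum_{t\in T_J}p_tv_t$. We may assume $J\ge1$.

Let $\xi_t=y_t-E(y_t\mid\mathcal F_t)$. Given $\mathcal F_t$, the mean of $y_t$ is $-a_tf_t$ on $\{\sigma_t\ne f_t\}$ and $b_tf_t$ on its complement. Since $p_t\le1/2$,

$$E\big(\xi_t(\sigma_t-f_t)\mid\mathcal F_t\big)=2p_t(1-p_t)(a_t+b_t)\ge p_tv_t. \tag{9}$$

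Write $g_t^i=g_t^i(M_i)$, and put

$$D_t^i=(g_t^i-f_t)\,I(t\in T_i\setminus T_{i-1})+(g_t^i-g_t^{i-1})\,I(t\in T_{i-1}).$$

Here $T_0$ is empty; we take $M_0$ constant and $e_0=0$. For $t\in T_J$ we have $\sigma_t-f_t=\sigma_t-g_t^J+\sum_iD_t^i$. So (9) gives

$$Q\le4e_J+\sum_{i=1}^JE\sum_t\xi_tD_t^i.$$

Lemma 6, applied to the pair $(M_i,M_{i-1})$ with $\lambda=s_i/8$, yields

$$E\sum_t\xi_tD_t^i\le\frac{8\big(H(M_i)+H(M_{i-1})\big)}{s_i}+\frac{s_i}4\Big(e_i+e_{i-1}+E\sum_{t\in T_i\setminus T_{i-1}}p_t\Big).$$

On $T_i\setminus T_{i-1}$ we have $s_i<2v_t$. The terms containing $p_t$ therefore add up to at most $Q/2$. Moving them to the left and recalling that $s_J=1$ finishes the proof. $\square$

PROOF OF LEMMA 3. For each $G$ of positive probability, form a *cycle* of symbols from three parts:

1. $n$ copies of $(x_0,1)$;
2. the word of the experiment;
3. an independent filler, which is either empty or $n$ copies of some $(x,1)$.

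By (6), the law of the filler can be chosen so that each atom $x$ occurs exactly $2n\mu(x)$ times per cycle on average. The mean length of a cycle is then $2n$.

Concatenate independent cycles, take the stationary version, and attach conditionally independent signs as in the experiment. Let $\nu_G$ be the law of one symbol. Its first coordinate has law $\mu$. By (7), its second coordinate is at most $s$ with probability at most $\varphi(s)$.

At any position in the word, the preceding $n$ symbols belong to the same cycle. Their atoms and signs are functions of the player's information. The stationary expectation of the loss equals its expected sum over a cycle divided by $2n$. Hence any classifier that sees only atoms and signs has risk, averaged over $G$, at least the value divided by $2n$.

It remains to realize the symbols as points. Split each atom $x$ into $k$ cells of equal measure. On each cell choose a map $U$ to the circle $[0,1)$ that carries normalized $\mu$ to Lebesgue measure, and an independent uniform shift $\vartheta$. Divide the circle into arcs of lengths $\nu_G(x,s)/\mu(x)$, indexed by $s$. Put $w(z)=s$ when $U(z)+\vartheta$ lies in the arc with index $s$, and $w=1$ off the atoms.

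Replace each symbol $(x,s)$ by an independent point drawn from $\mu$ conditioned on $x\cap\{w=s\}$. For fixed $G$ and shifts, this is a member of $\mathcal P(\mathcal G,\varphi)$ with $2\eta-1=w\sigma_G$.

Given the symbols, the cells are independent and uniform within their atoms. The $N$ cells used are distinct with probability at least $1-N^2/k$. When they are, averaging over the shifts makes the points independent, each distributed as $\mu$ conditioned on its cell. So, up to $N^2/k$ in total variation, the points can be simulated from their atoms alone. Let $k\to\infty$. $\square$

PROOF OF LEMMA 4. Let $P_{\mathcal T}$ be the law obtained by playing a tree $\mathcal T$. Maximize $\sum_{\mathcal T}a_{\mathcal T}$ over nonnegative $a_{\mathcal T}$ and $\Pi(G)$, subject to $\sum_G\Pi(G)\le1$ and

$$\sum_{\mathcal T}a_{\mathcal T}P_{\mathcal T}(G)\le\Pi(G),\qquad\sum_{\mathcal T}a_{\mathcal T}P_{\mathcal T}(G,\ x\in\text{path})\le m\mu(x)\Pi(G)$$

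for all $G$ and $x$.

If the maximum is at least $1/2$, scale the $a_{\mathcal T}$ to total mass $1/2$ and increase $\Pi$ to total mass $1$. Play $\mathcal T$ with probability $a_{\mathcal T}$, and attach the empty path to the remaining mass of $\Pi$. This is the required law.

Otherwise, linear programming duality gives $z_G\ge0$ and $u_G(x)\ge0$ with

$$z_G+m\int u_G\,d\mu<\frac12\quad\text{for all }G,\qquad E_{\mathcal T}\Big(z_G+\sum_{x\in\text{path}}u_G(x)\Big)\ge1\quad\text{for all }\mathcal T.$$

Let $B_G$ be the set $\{u_G>1/(2V)\}$ together with the null set outside the atoms. Then $\mu(B_G)\le V/m$. Call a tree *clean* if the path to each leaf avoids $B_G$ for the set $G$ at that leaf. The displayed inequalities show that no tree of depth $V$ is clean.

Now use Littlestone's rule. Keep those $G$ that agree with all past labels and whose $B_G$ contains no past point. Let $D$ be the largest depth of a clean tree on the kept sets. At a new atom, at most one label can leave $D$ unchanged, since two clean trees of depth $D$ would join into one of depth $D+1$. Predict that label, if it exists.

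Every mistake lowers $D$, and the true set is always kept. So there are fewer than $V$ mistakes, which contradicts $\omega_V(\mathcal G_0)>V/m$. $\square$

PROOF OF LEMMA 5. We may assume that the prior charges every member of $\mathcal G_0$. Put $R=2n\mathcal R_n(\mathcal G,\varphi_h)$.

*Step 1: multipliers.* The experiments with this prior and with all $w_t\ge h$ form a convex set. The value is concave on it, being an infimum of linear functions. For these experiments (6) implies (7), so by Lemma 3 the value under (6) is at most $R$.

The empty word satisfies the finitely many constraints (6) strictly. By Lagrange duality there are $u_G(x)\ge0$ such that every experiment in the set, *whether or not it satisfies* (6), obeys

$$\text{value}-E\sum_{t=1}^Tu_G(x_t)+U\le R,\qquad\text{where }U=nE\int u_G\,d\mu. \tag{10}$$

The empty word shows that $U\le R$.

*Step 2: an experiment.* We build a word together with a *record*, which starts as $(x_0,\sigma_G(x_0))$. There are phases $i=0,\dots,J$, and phase $i$ has $m_i=\lceil ns_i^2\rceil\le2ns_i^2$ trials. Put $\varepsilon=1/128$ and, within phase $i$, $s=s_i$.

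At the start of a trial, let $Z$ be the union of the atoms that lie in $G$ with probability at least $1/2$ given the record. Draw an independent atom $x$ from $\mu$. Call it

- *costly* if $u_G(x)>\varepsilon s$;
- *wrong* if it is not costly and $\sigma_G(x)\ne\sigma_Z(x)$;
- *right* otherwise.

Let $q$ and $p$ be the probabilities of "costly" and "wrong" given the record and $x$. If $q>1/4$, redefine $p=0$. In all cases

$$P\big(\sigma_G(x)\ne\sigma_Z(x)\mid\text{record},x\big)\le p+2q, \tag{11}$$

because the left side never exceeds $1/2$.

If $p=0$, do nothing. Otherwise "right" has probability at least $1/4$. Put $L=\log(e/p)$ and $a=1/(4L)$. *Select* $x$ with probability $a$ if it is wrong, $a\sqrt p$ if it is right, and $0$ if it is costly. If $x$ is selected, append to the word

$$r=\lceil L/(12s^2)\rceil\le L/(3s^2)$$

copies of $(x,s)$. Add to the record the atom $x$, whether it was selected, and, if it was, $\sigma_G(x)$.

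*Step 3: payments.* Condition on $x$ and the record before the trial. Give the player this record and tell the player that $x$ was selected. Earlier noisy signs then carry no further information about $G$.

The event "wrong and selected" has probability $ap$, and "right and selected" has probability at least $a\sqrt p/4$. By Lemma 8 with $K=p^{-1/2}$, each of the $r$ rounds contributes at least $sap/8$ to the expected payment. The trial therefore contributes at least $p/(384s)$.

Since $u\sqrt p\le\varepsilon sp+u^2/(4\varepsilon s)$, its contribution to $\sum_tu_G(x_t)$ has conditional mean at most

$$\frac1{12s^2}\Big(2\varepsilon sp+\frac{E'\big[u_G^2(x)I(u_G(x)\le\varepsilon s)\big]}{4\varepsilon s}\Big),$$

where $E'$ is the conditional expectation. The first term equals $p/(768s)$. The second terms, averaged and summed over all trials, give at most

$$\frac n{24}\,E\int\sum_{i:\ \varepsilon s_i\ge u_G}\frac{u_G^2}{\varepsilon s_i}\,d\mu\le\frac U{12}.$$

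Thus (10) yields $\sum_{\text{trials}}Ep/s\le768R$. Moreover,

$$\sum_{\text{trials}}\frac{Eq}s\le2nE\int\sum_{i:\ \varepsilon s_i<u_G}s_i\,d\mu\le\frac{4U}\varepsilon.$$

Let $\Lambda_i$ be the sum of $E(p+2q)$ over the trials of phase $i$. We have shown that

$$\sum_i\Lambda_i/s_i\le CR. \tag{12}$$

*Step 4: information.* The atom $x$ is independent of $G$ and the record. When $p>0$, a trial has three outcomes: wrong and selected, right and selected, or not selected. Compare their law given $G$ with

$$\big(ap,\ a\sqrt p,\ 1-ap-a\sqrt p\big),$$

whose last entry is at least $1/2$. The Kullback divergence is at most $2ap\le p/2$ if $x$ is right. It is at most $\log2$ if $x$ is costly, and at most $a\log(1/p)+\log2\le1$ if $x$ is wrong.

Conditional mutual information is bounded by the average divergence from any reference law. So a trial increases $\mathsf I(G;\text{record})$ by at most $2E(p+2q)$.

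Some trial of phase $i$ has $E(p+2q)\le\Lambda_i/m_i$. Let $Z_i$ be the set $Z$ at its start. By (11), $ns_i^2E\,d_\triangle(G,Z_i)\le\Lambda_i$. Since $Z_i$ is a function of the record,

$$\mathsf I(G;Z_i)+ns_i^2E\,d_\triangle(G,Z_i)\le\log2+3\sum_{l\le i}\Lambda_l.$$

Divide by $s_i$ and sum over $i$. The result is at most $2/h+6\sum_l\Lambda_l/s_l$, and (12) completes the proof. $\square$

## APPENDIX

We collect three standard estimates.

LEMMA 6. *Let $\xi_t$, $t\le N$, be $\mathcal F_{t+1}$-measurable. Suppose that, given $\mathcal F_t$, it is centered and lies in an interval of length $2$. Let $D_t(m)$ be uniformly bounded and $\mathcal F_t$-measurable for each $m$. Then, for any countably valued $M$ and any $\lambda>0$,*

$$E\sum_t\xi_tD_t(M)\le\frac{H(M)}\lambda+\frac\lambda2E\sum_tD_t(M)^2.$$

PROOF. Let $W(m)=\exp\sum_t\{\lambda\xi_tD_t(m)-\lambda^2D_t(m)^2/2\}$. By Hoeffding's lemma, $EW(m)\le1$. If $\pi$ is the law of $M$, then $E[\pi(M)W(M)]\le\sum_m\pi(m)EW(m)\le1$. Jensen's inequality gives $E\log W(M)\le H(M)$. $\square$

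LEMMA 7. *Let a random word over $\{0,1,2\}$ have expected length at most $m$ and at most $k$ nonzero letters on average, where $k\ge1$. Then the list of its nonzero letters and their positions has entropy at most $Ck\log(e+m/k)$.*

PROOF. Assume $m>0$. Generate a reference list as follows. At each step stop with probability $1/2$; otherwise draw a uniform letter from $\{1,2\}$ and a geometric gap with parameter $q=k/(k+m)$. The entropy is at most the cross-entropy with this law, which is at most

$$\log2+k\log(4/q)-m\log(1-q)\le\log2+k\log(4+4m/k)+k.\qquad\square$$

LEMMA 8. *Let $0<s\le1/2$, $K\ge1$ and $0\le j\le\log(eK^2)/(12s^2)$. Let $P_\pm$ be the law of $j$ independent signs with mean $\pm s$. Then*

$$\sum_y\min\{P_+(y),KP_-(y)\}\ge1/2.$$

PROOF. Apply $\min(z,K)\ge z-z^2/(4K)$ to $z=P_+/P_-$, and use

$$\sum_y\frac{P_+(y)^2}{P_-(y)}=\Big(1+\frac{4s^2}{1-s^2}\Big)^j\le e^{6js^2}\le K\sqrt e.\qquad\square$$

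## REFERENCES

ALON, N., BEN-ELIEZER, O., DAGAN, Y., MORAN, S., NAOR, M. and YOGEV, E. (2021). Adversarial laws of large numbers and optimal regret in online classification. In *Proc. 53rd ACM Symposium on Theory of Computing*.

ALON, N., HANNEKE, S., HOLZMAN, R. and MORAN, S. (2021). A theory of PAC learnability of partial concept classes. In *Proc. 62nd IEEE Symposium on Foundations of Computer Science*.

ASADI, A. R., ABBE, E. and VERDÚ, S. (2018). Chaining mutual information and tightening generalization bounds. In *Advances in Neural Information Processing Systems* **31**.

BEN-DAVID, S., PÁL, D. and SHALEV-SHWARTZ, S. (2009). Agnostic online learning. In *Proc. 22nd Conference on Learning Theory*.

BLANCHARD, M., SHETTY, A. and RAKHLIN, A. (2026). Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585.

DEB, N. and MUKHERJEE, D. (2024). Trade-off between dependence and complexity for nonparametric learning: An empirical process approach. arXiv:2401.08978.

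GAILLARD, P., STOLTZ, G. and VAN ERVEN, T. (2014). A second-order bound with excess losses. In *Proc. 27th Conference on Learning Theory*.

HAGHTALAB, N., ROUGHGARDEN, T. and SHETTY, A. (2024). Smoothed analysis with adaptive adversaries. *J. ACM* **71**.

HAN, Q. (2021). Set structured global empirical risk minimizers are rate optimal in general dimensions. *Ann. Statist.* **49**.

HAN, Y., JANA, S. and WU, Y. (2023). Optimal prediction of Markov chains with and without spectral gap. *IEEE Trans. Inform. Theory* **69**.

HANNEKE, S., WANG, H. and XU, M. (2026). Optimal learning under Tsybakov noise. arXiv:2608.08416.

KOLTCHINSKII, V. (2006). Local Rademacher complexities and oracle inequalities in risk minimization. *Ann. Statist.* **34** 2593–2656.

LECUÉ, G. (2007). Simultaneous adaptation to the margin and to complexity in classification. *Ann. Statist.* **35** 1698–1721.

LITTLESTONE, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning* **2** 285–318.

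LIU, J. (2025). Simple and sharp generalization bounds via lifting. arXiv:2508.18682.

MAMMEN, E. and TSYBAKOV, A. B. (1999). Smooth discrimination analysis. *Ann. Statist.* **27** 1808–1829.

MASSART, P. and NÉDÉLEC, É. (2006). Risk bounds for statistical learning. *Ann. Statist.* **34** 2326–2366.

TALAGRAND, M. (2021). *Upper and Lower Bounds for Stochastic Processes*, 2nd ed. Springer, Cham.

TSYBAKOV, A. B. (2004). Optimal aggregation of classifiers in statistical learning. *Ann. Statist.* **32** 135–166.

ZADIK, I. (2026). A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321.
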